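# On the I/O Complexity of Hybrid Integer Multiplication with Bounded Workspace

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hybrid Toom-Cook algorithms for multiplying $n$-digit integers when the cache and the writable slow memory together hold only $S$ words. The input is read-only, the output is write-only, and values may be recomputed. The algorithms are data-independent, use a fixed finite family of Toom-Cook schemes, and represent every sub-problem in ordinary positional notation. We show that carry propagation can then make the I/O complexity superpolynomial.

Let the words have $O(\log n)$ bits, and let $(\log n)^{\omega(1)}\le S\le n^{o(1)}$. Then Karatsuba's algorithm needs $n^{(1-o(1))\log n/\log S}$ I/O operations, and a digit-serial implementation attains this exponent when $n$ is a power of two. More generally, we assign a recursively defined weight $\Psi$ to each non-uniform, non-stationary hybrid algorithm, and prove a lower bound of $2^{(1-o(1))\Psi/\log S}/n^{O(1)}$. The lower bounds allow arbitrary circuits for evaluation and interpolation, provided that interpolation is correct for all polynomials with non-negative coefficients. They also need a condition on the evaluation points, which holds for Karatsuba's algorithm and whenever all points are finite. Digit-serial algorithms with nested block lengths match the leading term of the exponent.

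## 1 Introduction

Fast integer multiplication algorithms save arithmetic operations by generating a large number of intermediate values. The cost of moving these values through a memory hierarchy is well understood when the slow memory is unbounded. De Stefani [8] studied *hybrid* algorithms, which apply Toom-Cook steps [6, 19] near the root of the recursion and standard quadratic algorithms at its leaves. His bounds are tight for Toom-$k$ with constant $k$. They do not depend on the evaluation points or on the handling of carries, and they are attained without recomputation.

In this paper we ask what the same algorithms cost when there is too little room to store the intermediate values, so that they must be recomputed. The standard algorithm needs only $O(\log n)$ words. A Toom-Cook recursion has logarithmic depth, so one might expect it to lose at most a polynomial factor. This is true for polynomials, but we show that it is false for integers.

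The reason is that one digit of a sub-problem's operand depends on long carry chains in the levels above it. A schedule can follow $S$ such chains at once, and their number grows geometrically with the depth. Every $\Theta(\log S)$ levels, the schedule must therefore restart some chains, at a cost comparable to their length. These costs multiply.

**Previous and Related Work:** Hong and Kung [11] introduced I/O complexity. For Toom-Cook algorithms it was determined by Bilardi and De Stefani [2], and for hybrid algorithms by De Stefani [8]. With a cache of $M$ words, these works give $\Theta\big((n/M)^{\log_2 3}M\big)$ for Karatsuba's algorithm [13].

For bounded space, Savage and Swamy [18] used Grigoriev's method [10] to prove that every straight-line multiplication algorithm takes time $\Omega(n^2/S)$. Abrahamson [1] extended this to branching programs, up to logarithmic factors. To our knowledge, no superpolynomial bound was known for any Toom-Cook algorithm. The space-efficient versions of Karatsuba's algorithm [5, 17] use the output area as scratch space, so they have $S=\Theta(n)$ in our accounting. Parent, Roetteler and Mosca [15] pebble Karatsuba's recursion tree reversibly, with superlinear space.

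Superpolynomial pebbling bounds are known for specially constructed graphs [14, 16], and Tompa [21] proved them for two transitive closure algorithms. We borrow from this literature, and from [20], the method of repeatedly cutting a schedule into segments. Our analysis of a single level is a flow argument in the style of [2, 10]. The test inputs for carry chains are similar to those used to show that adders are weak superconcentrators [4, 9]. The new ingredients are the way in which Toom-Cook levels combine these weak properties, and the weight that gives the exact exponent.

**Our results:** Section 3 assigns a weight $\Psi(\mathcal A)$ to each hybrid algorithm $\mathcal A$ built from a fixed finite family of schemes. For $w$-bit words and $S\ge\log n$, Theorem 9 shows that

$$\log IO\ \ge\ \frac{\Psi(\mathcal A)}{\log (wS)+O(\log\log n)}-O(\log n).$$

It assumes a condition on the evaluation points (Definition 2) and general-purpose interpolation circuits (Section 4). Theorem 11 gives an upper bound of the same form for digit-serial algorithms with nested block lengths, when $\log^4n\le S\le n$.

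For a single Toom-$k$ scheme used throughout the recursion, and in the range of $w$ and $S$ given in the abstract, both bounds equal

$$n^{(\gamma+o(1))\log n/\log S},\qquad \gamma=\tfrac12\log_k\nu .$$

Here $\nu$ is the number of non-zero entries of the scheme's evaluation matrix.

| Scheme | Points | $\nu$ | $\gamma$ |
|---|---|---|---|
| Karatsuba | $0,\ 1\text{ or }{-1},\ \infty$ | 4 | 1 |
| Toom-2 | $0,1,-1$ | 5 | 1.161 |
| Toom-3 | $0,1,-1,2,\infty$ | 11 | 1.091 |
| Toom-3 | $0,1,-1,2,-2$ | 13 | 1.167 |

The evaluation points thus affect the exponent, and Karatsuba's scheme has the smallest value of $\gamma$. If all carries are postponed to the end, the same recursion needs only $O(\log^2n)$ words and polynomially many I/O operations (Section 6.1).

## 2 Preliminaries

An integer is stored as a sign and the base-$s$ digits $X[0],X[1],\dots$ of its magnitude $X$. Each digit occupies one $w$-bit word, and $2\le s\le 2^w$. Logarithms are binary unless a base is shown. An algorithm is a computational directed acyclic graph (CDAG). Each vertex holds one word, and each non-input vertex is a function of its predecessors.

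**I/O model:** The machine has a cache of $M$ words, and a vertex can be computed only when its predecessors are in the cache. The slow memory consists of a read-only input area, a write-only output area, and a scratch area of $W$ words. We call $S=M+W$ the *workspace*, and put

$$\sigma=wS,\qquad \lambda=\log\sigma .$$

We write $IO_{\mathcal A}(n,M,W)$ for the least number of words moved by a schedule that writes all the outputs. Recomputation is unrestricted. Our lower bounds count only reads from the input area.

**Fresh vertices:** A vertex is *held* if its value is in the cache or the scratch area. A *segment* is a time interval of a schedule. A vertex is *fresh* in a segment if it is not held at the start but is held at some later moment of the segment. Each fresh input digit costs a read.

Suppose that a segment has $N$ fresh vertices in a set $V$. Cutting it after every $q$-th first appearance gives $\lfloor N/q\rfloor$ disjoint segments, each with $q$ fresh vertices in $V$. We call this *splitting* the segment.

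**Lemma 1.** *Let $H$ be a sub-CDAG with designated inputs, whose other vertices have all their predecessors in $H$. Suppose that $d$ vertices of $H$ are held at the start of a segment. On any family of input assignments that agree on the fresh inputs of $H$, the fresh vertices of $H$ take at most $2^{wd}\le2^\sigma$ joint values.*

*Proof.* A fresh non-input vertex is computed during the segment. Each of its predecessors is therefore fresh or held at the start. By induction, all fresh values are determined by the fresh inputs and the $d$ held words. ∎

## 3 Hybrid integer multiplication algorithms

A *scheme* consists of an integer $k\ge2$ and $2k-1$ distinct points of $\mathbb Z\cup\{\infty\}$. Evaluation at $\infty$ returns the coefficient of degree $k-1$ for an operand polynomial, and of degree $2k-2$ for a product polynomial.

Fix a finite family $\mathcal F$ of schemes, with largest parameter $\bar k$, and a constant $C\ge1$. Put $c=\lceil C\log n\rceil$. All hidden constants depend only on $\mathcal F$ and $C$. We assume that $n$ is large, so that $s^c$ exceeds every such constant.

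**Definition 1.** An algorithm in $\mathfrak H(\mathcal F)$ has a recursion tree of depth at most $c$. A sub-problem $P$ of *size* $m=m_P$ multiplies two signed $m$-digit integers, and the root has size $n$. Each sub-problem is either solved by a standard algorithm or is a *Toom step*.

A Toom step has $m\ge2$. It uses a scheme from $\mathcal F$ and a block length $h$ with $|m-kh|\le c$, and proceeds as follows.

1. Each operand magnitude is written as $\sum_{b<k}X_bs^{bh}$. The lower blocks have $h$ digits, and the top block takes the remaining digits.
2. The two polynomials $\sum_bX_bx^b$ are evaluated at the $2k-1$ points.
3. For each point, a child sub-problem multiplies the two values. Its size $m'$ is large enough to hold them and satisfies $|m'-h|\le c$.
4. The product polynomial $r$ is interpolated, and $r(s^h)$ is returned as the magnitude of the product.

Different sub-problems may make different choices, so the algorithms are non-uniform and non-stationary in the sense of [8]. The definition includes the splitting $h=\lceil m/k\rceil$ used there.

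A child $Q$ is *mixing* if its point is finite and non-zero. Let $B(Q)$ be the set of blocks on which its operands depend. This set is $\{0,\dots,k-1\}$ for a mixing child, $\{0\}$ for the point $0$, and $\{k-1\}$ for the point $\infty$. Put $\kappa(Q)=|B(Q)|$.

Let $\ell^Q$ be a fixed non-zero integer polynomial of degree at most $2k-2$ that vanishes at every point of the scheme except that of $Q$. The coefficient $r_e$ depends on the product returned by $Q$ exactly when $\ell^Q_e\ne0$. The index $e$ is *full* if this holds for every child.

**Definition 2.** A number $y\in[0,2]$ is an *anchor* of $\mathcal F$ if $y(k-1)$ is a full index for every scheme in $\mathcal F$.

If all points are finite, as in the analysis of [8], then $y=2$ is an anchor. Karatsuba's schemes have the anchor $1$, and Toom-3 with points $0,\pm1,2,\infty$ has the anchor $3/2$.

**Definition 3.** The *weight* of a standard sub-problem is $0$. The weight of a Toom step $P$ of size $m$ is

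$$\Psi(P)=\log m\cdot\log\sum_{Q\text{ child of }P}\kappa(Q)\,2^{\Psi(Q)/\log m}.$$

We write $\Psi(\mathcal A)$ for the weight of the root.

For a child $Q$ of $P$, put $\pi(Q)=\kappa(Q)2^{(\Psi(Q)-\Psi(P))/\log m_P}$. These numbers sum to $1$ over the children. The *probability* of a downward path is the product of $\pi$ along it. Summing over the edges $(P',Q')$ from the root to $Q$, define

$$E(Q)=\sum\log\kappa(Q')\log m_{P'},\qquad I(Q)=\sum\log\frac1{\pi(Q')}\log m_{P'}.$$

The two sums will account for evaluation and for interpolation. By telescoping,

$$E(Q)+I(Q)=\Psi(\mathcal A)-\Psi(Q).\tag{1}$$

## 4 The CDAG of algorithms in $\mathfrak H(\mathcal F)$

**Construction:** As in [8], the CDAG of a Toom step consists of an encoder, the CDAGs of the children, and a decoder. The signs and digits of all operands and products are vertices. The sign of a product is computed from the signs of its operands.

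- The *encoder* is any circuit that computes the children's operands correctly for all $m$-digit operands.
- The *decoder* is any circuit that computes $r(s^h)$ from the values of $r$ at the points. It must be correct for every $r$ of degree at most $2k-2$ with non-negative integer coefficients, provided that the values and the result fit in their digits. Thus it may not exploit the fact that $r$ factors.

Write $X_P$ for the magnitude of the first operand of $P$, and $Z_P$ for the magnitude of its product. Let $G_P$ be the CDAG of $P$ without its operand vertices. If neither of $P,Q$ is an ancestor of the other, then $G_P$ and $G_Q$ are disjoint.

We call $P$ *cold* in a segment if no vertex of $G_P$ is held at its start. The descendants of a cold sub-problem are cold.

**Properties of the CDAG:** In the next two lemmas, $P$ is a Toom step with block length $h$, $Q$ is one of its children, and a segment is fixed. The proofs for this section and the next are in Appendix A.

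**Lemma 2.** *Let $b\in B(Q)$.*

*(a) Let $Q$ be mixing. Let $(p_i,j_i)$ be pairs with $p_i+c\le j_i$, whose intervals $[p_i-c,j_i]$ are pairwise disjoint and contained in $[0,h-c)$. Then at most $\sigma$ pairs have $X_Q[j_i]$ fresh and $X_P[bh+p_i]$ not fresh.*

*(b) If $Q$ is not mixing, at most $\sigma$ positions $j\in[0,h-c)$ have $X_Q[j]$ fresh and $X_P[bh+j]$ not fresh.*

Call a position $j$ of $Z_Q$ *valid* if $c\le j<2h-4c$.

**Lemma 3.** *(a) Let $\ell^Q_e\ne0$. Let $J$ be a set of valid positions, with mutual distances between $2c$ and $h/2$, such that $Z_P[eh+j]$ is fresh for every $j\in J$. Then all but $\sigma$ elements of $J$ are at distance less than $c$ from a fresh position of $Z_Q$. If $P$ is cold, there are no exceptions.*

*(b) Let $P$ be cold, $e$ full, $j$ valid, and $Z_P[eh+j]$ fresh. For every $p\ge0$ with $j-h<p\le j-c$, some position of $Z_Q$ in $[p,p+c)$ is fresh.*

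## 5 Large sub-problems and their properties

Assume that $S\ge\log n$, and put

$$q=8c^3\sigma=\sigma^{O(1)},\qquad \eta=\frac1{100\bar k^3},\qquad \Lambda=\lambda+C_1\log\log n,$$

where $C_1$ is a sufficiently large constant.

A sub-problem is *terminal* if it is standard or has size less than $q^2$. Each level adds at most $\log(2\bar k^2)\log m$ to the weight, so a terminal sub-problem has weight $O(\lambda\log n)$. In this section the root is not terminal. A sub-problem is *large* if none of its proper ancestors is terminal.

For a non-terminal $P$, the block length and the sizes of the children lie in $[m_P/(2\bar k),m_P]$. Hence every large sub-problem has size at least $q^2/(2\bar k)$. Since $(2k-1)/k^2\le3/4$, we also have

$$\sum_{Q\text{ child of }P}m_Q^2\le m_P^2.\tag{2}$$

**Operands:** The first lemma shows that a few fresh digits of one operand force a long run of fresh digits some levels higher.

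**Lemma 4.** *Let $P_0,\dots,P_r$ be a downward path of large sub-problems, and suppose that $q$ digits of $X_{P_r}$ are fresh.*

*(a) Some digit of $X_{P_0}$ is fresh.*

*(b) If $P_1$ is mixing and $\kappa(P_2)\cdots\kappa(P_r)\ge2\sigma+4$, then at least $m_{P_r}/4$ digits of $X_{P_0}$ are fresh.*

**Lemma 5.** *If $Q$ is large, a segment with $q$ fresh digits of $X_Q$ performs at least $2^{E(Q)/\Lambda-O(\log n)}$ reads.*

**Products:** Fix an anchor $y$. The *offset* of position $t$ in $Z_P$ is $t-ym_P$ if $y<2$, and $2m_P-t$ if $y=2$.

**Definition 4.** A segment *starts* $P$ if $P$ is cold and some digit of $Z_P$ with offset in $[\eta m_P/4,\ 3\eta m_P]$ is fresh.

**Lemma 6.** *Let $P$ be large and non-terminal, $P'$ a non-terminal child of $P$, and $P''$ a child of $P'$. Let $q\le u\le\eta m_P/20$. A segment that starts $P$ has at least $u/(5c)$ fresh digits of $Z_{P''}$ with offsets in $[u,2u]$.*

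**Lemma 7.** *Let $Q$ be large and equal to, or a descendant of, $P$. Let $q\le u\le\eta m_Q$. A segment with $q$ fresh digits of $Z_P$ at offsets in $[u,2u]$ has a fresh digit of $Z_Q$ at an offset in $[u/2,3u]$.*

**Lemma 8.** *If $Q$ is large and cold, and a digit of $Z_Q$ with offset in $[3q,3\eta m_Q]$ is fresh, then $q$ digits of $X_Q$ are fresh.*

## 6 I/O lower bounds

**Theorem 9.** *Let $\mathcal F$ have an anchor. Let $\mathcal A\in\mathfrak H(\mathcal F)$ have a CDAG as in Section 4, and let $S=M+W\ge\log n$. Then*

$$\log IO_{\mathcal A}(n,M,W)\ \ge\ \frac{\Psi(\mathcal A)}{\log(wS)+O(\log\log n)}-O(\log n).$$

*Proof.* If the root is terminal, its weight is $O(\lambda\log n)$ and there is nothing to prove. Otherwise fix a schedule. Let $\rho(P)$ be the least number of reads in a segment that starts $P$, or $\infty$ if there is none. The whole schedule starts the root.

Consider a large non-terminal $P$. Let $P'$ be a child of $P$ with the greatest value of $\pi$. If $P'$ is non-terminal, choose its child $P''$ in the same way. Each of these edges has $\pi\ge1/(2\bar k)$.

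If $P''$ is defined, we explore the tree below it. Put

$$\varepsilon=\frac1{4\bar kc},\qquad\theta=\frac1{4c\sigma}.$$

Discard every edge with $\pi<\varepsilon$. Stop on reaching a terminal sub-problem, or when the probability of the path from $P''$ is at most $\theta$. Each level discards probability at most $1/(2c)$, so the stopping points have total probability at least $1/2$. Each has probability at least $\varepsilon\theta$. Therefore

$$\sum\log(1/\pi)\le\Lambda\quad\text{along the path from }P\text{ to any stopping point.}\tag{3}$$

**Case (a): $P'$ is terminal.** Then $\Psi(P)\le\Psi(P')+O(\log n)=O(\lambda\log n)$. Put $Q=P$. By Lemma 8, every segment that starts $P$ has $q$ fresh digits of $X_Q$.

**Case (b): some stopping point $Q$ is terminal.** Take a segment that starts $P$, and apply Lemmas 6 and 7 with $u=5cq$. They give a fresh digit of $Z_Q$ with offset in $[u/2,3u]$. Since $Q$ is cold, Lemma 8 again gives $q$ fresh digits of $X_Q$.

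In both cases $\Psi(Q)=O(\lambda\log n)$, and Lemma 5 yields

$$\log\rho(P)\ge E(Q)/\Lambda-O(\log n).\tag{4}$$

**Case (c): no stopping point is terminal.** There are then at least $1/(2\theta)=2c\sigma$ stopping points. Their sizes fall into at most $c$ dyadic ranges. Hence there is a set $\mathcal Q$ of at least $2\sigma$ stopping points with sizes in one range $[\mu,2\mu)$. By (2), $\mu\le m_P/\sqrt{2\sigma}$.

Take a segment that starts $P$, and apply Lemma 6 with $u=\eta\mu$. Split the segment into $\lfloor u/(5cq)\rfloor$ segments, each with $q$ fresh digits of $Z_{P''}$ at offsets in $[u,2u]$.

By Lemma 7, each of these segments has, for every $Q\in\mathcal Q$, a fresh digit of $Z_Q$ with offset in $[\eta m_Q/4,3\eta m_Q]$. The graphs $G_Q$ are disjoint and $|\mathcal Q|>S$, so at least one $Q\in\mathcal Q$ is cold. The segment starts that $Q$. Choosing $Q\in\mathcal Q$ with the least value of $\rho$, we obtain

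$$\log\rho(P)\ge\log m_Q-O(\lambda)+\log\rho(Q),\qquad m_Q\le m_P\sqrt{2/\sigma}.\tag{5}$$

Now apply case (c) repeatedly from the root, obtaining $Q_1,\dots,Q_t$, until case (a) or (b) supplies a final sub-problem $Q$. By the second part of (5), $t=O(\log n/\lambda)$. Hence (4) and (5) give

$$\log\rho(\text{root})\ge\sum_{i=1}^t\log m_{Q_i}+E(Q)/\Lambda-O(\log n).$$

The $Q_i$ cut the path from the root to $Q$ into pieces that satisfy (3). Sizes do not increase along this path, so

$$I(Q)\le\Lambda\Big(\log n+\sum_{i=1}^t\log m_{Q_i}\Big).$$

It follows that $\log\rho(\text{root})\ge(E(Q)+I(Q))/\Lambda-O(\log n)$. The theorem follows from (1), since $\Psi(Q)=O(\lambda\log n)$. ∎

The proof uses only one output digit, so the bound also holds for computing that digit alone.

An algorithm is *uniform* if it applies one scheme for $d$ levels and then switches to standard algorithms. We put $n_0=n/k^d$ and assume $n_0\ge1$. Let $\nu=\sum_Q\kappa(Q)$, summed over the children of one step, and let $\gamma=\frac12\log_k\nu$.

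**Corollary 10.** *Let $\mathcal A$ be uniform and satisfy the hypotheses of Theorem 9. Suppose that $w=O(\log n)$ and $S=(\log n)^{\omega(1)}$. Then*

$$\log IO_{\mathcal A}(n,M,W)\ge(\gamma-o(1))\,\frac{\log^2n-\log^2n_0}{\log S}-O(\log n).$$

*Proof.* The weight of a Toom step of size $m$ lies between the least and the greatest value of $\Psi(Q)+\log\nu\log m$ over its children. Sizes at depth $i$ are $n/k^i\pm4c$. Therefore

$$\Psi(\mathcal A)=\log\nu\sum_{i<d}\log\frac n{k^i}\pm O(\log n)=\gamma(\log^2n-\log^2n_0)\pm O(\log n).\tag{6}$$

Now apply Theorem 9. ∎

At most two children of a step are not mixing, so $\nu\ge(2k-3)k+2=k^2+(k-1)(k-2)$. Thus $\gamma\ge1$, with equality only when $k=2$ and both $0$ and $\infty$ are points.

Lemma 5 uses neither the anchor nor the assumption on decoders. Applied to a path of mixing children, it gives Corollary 10 with $1/2$ in place of $\gamma$ for any schedule that computes every operand digit. The superpolynomial growth therefore does not depend on those two assumptions.

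### 6.1 On the tightness of the bounds

An algorithm is *aligned* if its sub-problems have *nominal sizes* $N$ with the following properties. The root has $N=n$. A Toom step has the integer block length $h=N/k$, which is also the nominal size of its children. Every size satisfies $N\le m\le N+c$.

Any recursion tree can be realized in this way when the required divisibilities hold. Operands gain only $O(1)$ overflow digits per level, and these go into the top block. For $n$ a power of two, Karatsuba's algorithm with points $0,-1,\infty$ is aligned with $m=N$.

A *scan* visits digit positions in increasing order. It has $O(1)$ vertices of bounded in-degree per position, and passes $O(1)$ words of state to the next position. The *digit-serial* implementation is the following.

- **Encoders.** One scan forms a child's operand in complement notation, and its last carry gives the sign. A second scan negates the result if it is negative. Position $j$ reads digit $j$ of the blocks in $B(Q)$.
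- **Decoders.** If $R_Q$ denotes the signed product of $Q$, then $\Delta\,r(s^h)=\sum_{e,Q}a_{e,Q}R_Qs^{eh}$ for fixed integers $\Delta>0$ and $a_{e,Q}$. Choose $f$ and $a=O(1)$ with $f\Delta=s^a\Delta'$ and $\gcd(\Delta',s)=1$, using the same $a$ for all schemes. One scan forms $f$ times the sum and divides it by $\Delta'$ from the low end [12]. Position $j$ reads the digits $j-eh$ of the children's products and emits digit $j-a$. The children's signs enter at position $0$.
- **Leaves.** Standard sub-problems are summed column by column, with accumulators of $O(\log n)$ digits.

**Theorem 11.** *Let $\mathcal A\in\mathfrak H(\mathcal F)$ be aligned and digit-serial, and let $\log^4n\le S\le n$. Then*

$$\log IO_{\mathcal A}(n,S,0)\ \le\ \frac{\Psi(\mathcal A)}{\log S-3\log\log n-O(1)}+O(\log n).$$

The proof is in Appendix B. Theorems 9 and 11, together with (6), give the following.

**Corollary 12.** *Let $\mathcal F$ have an anchor, and let $\mathcal A\in\mathfrak H(\mathcal F)$ be aligned and digit-serial. Suppose that $w=O(\log n)$ and $\log^4n\le S\le n$.*

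*(a) If $S=(\log n)^{\omega(1)}$, then $\log IO_{\mathcal A}(n,S,0)=(1+o(1))\Psi(\mathcal A)/\log S\pm O(\log n)$.*

*(b) If $\mathcal A$ is uniform with $d$ Toom levels, then $IO_{\mathcal A}(n,S,0)$ is polynomial in $n$ if and only if $d=O(\log S)$.*

*(c) If $\mathcal A$ is uniform, $n_0=n^{o(1)}$ and $(\log n)^{\omega(1)}\le S\le n^{o(1)}$, then $IO_{\mathcal A}(n,S,0)=n^{(\gamma+o(1))\log n/\log S}$.*

For comparison, regard the two digit strings as polynomials and run the same recursion on their coefficients, with no carries between coefficients. All values have $O(\log n)$ digits. With balanced sums at the leaves, the circuit has depth $O(\log n)$ in arithmetic operations. Depth-first evaluation, followed by one carry scan, uses $O(\log^2n)$ words and $n^{O(1)}$ reads. The superpolynomial cost is thus caused by putting every sub-problem into positional notation.

## 7 Conclusion

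For aligned digit-serial hybrid algorithms whose schemes have an anchor, the weight $\Psi$ determines the leading term of the I/O exponent under bounded workspace. The lower bound holds for all the encoders and decoders of Section 4.

Several cases remain open. We do not know whether the constant in the exponent is attained with the unaligned splitting $h=\lceil m/k\rceil$. The $O(\log n)$ error term leaves the exact exponent undetermined when $S=n^{\Omega(1)}$. Finally, our model excludes schemes whose parameter $k$ grows with $n$, and programs that inspect the data in order to cut carry chains short.

## References

[1] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. Syst. Sci.* 43, 1991.

[2] G. Bilardi and L. De Stefani. The I/O complexity of Toom-Cook integer multiplication. *SODA*, 2019.

[3] R. P. Brent and P. Zimmermann. *Modern Computer Arithmetic*. Cambridge University Press, 2010.

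[4] A. K. Chandra, S. Fortune and R. Lipton. Lower bounds for constant depth circuits for prefix problems. *ICALP*, 1983.

[5] Y. Cheng. Space-efficient Karatsuba multiplication for multi-precision integers. arXiv:1605.06760, 2016.

[6] S. A. Cook. *On the Minimum Computation Time of Functions*. PhD thesis, Harvard University, 1966.

[7] S. A. Cook. An observation on time-storage trade off. *STOC*, 1973.

[8] L. De Stefani. On the I/O complexity of sequential and parallel hybrid algorithms for integer multiplication. arXiv:1912.08045, 2019.

[9] D. Dolev, C. Dwork, N. Pippenger and A. Wigderson. Superconcentrators, generalizers and generalized connectors with limited depth. *STOC*, 1983.

[10] D. Yu. Grigoriev. An application of separability and independence notions for proving lower bounds of circuit complexity. *Zap. Nauchn. Sem. LOMI* 60, 1976.

[11] J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

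[12] T. Jebelean. An algorithm for exact division. *J. Symbolic Comput.* 15, 1993.

[13] A. Karatsuba and Yu. Ofman. Multiplication of many-digital numbers by automatic computers. *Dokl. Akad. Nauk SSSR* 145, 1962.

[14] T. Lengauer and R. E. Tarjan. Asymptotically tight bounds on time-space trade-offs in a pebble game. *J. ACM* 29, 1982.

[15] A. Parent, M. Roetteler and M. Mosca. Improved reversible and quantum circuits for Karatsuba-based integer multiplication. arXiv:1706.03419, 2017.

[16] W. J. Paul and R. E. Tarjan. Time-space trade-offs in a pebble game. *Acta Informatica* 10, 1978.

[17] D. S. Roche. Space- and time-efficient polynomial multiplication. *ISSAC*, 2009.

[18] J. E. Savage and S. Swamy. Space-time tradeoffs for oblivious integer multiplication. *ICALP*, 1979.

[19] A. L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Math. Doklady*, 1963.

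[20] M. Tompa. Time-space tradeoffs for computing functions, using connectivity properties of their circuits. *J. Comput. Syst. Sci.* 20, 1980.

[21] M. Tompa. Two familiar transitive closure algorithms which admit no polynomial time, sublinear space implementations. *SIAM J. Comput.* 11, 1982.

## A Proofs of properties of the sub-CDAGs

**Proof of Lemma 2.** (a) Let $x$ be the point of $Q$. Keep only the pairs $(p,j)$ with $X_Q[j]$ fresh and $X_P[bh+p]$ not fresh, and give each a bit $\epsilon$. Fix the second operand. Build the first by summing the following contributions over the pairs, with all other blocks zero.

| Case | Block $0$ | Other block | Contribution to $X_Q$ | $X_Q[j]$ |
|---|---|---|---|---|
| $b\ge1$, $x^b>0$ | $s^j-s^p$ | $X_b:\ \epsilon s^p$ | $s^j+(\epsilon x^b-1)s^p$ | $\epsilon$ |
| $b\ge1$, $x^b<0$ | $s^j$ | $X_b:\ \epsilon s^p$ | $s^j+\epsilon x^bs^p$ | $1-\epsilon$ |
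| $b=0$, $x>0$ | $s^j-xs^{p-c}-\epsilon s^p$ | $X_1:\ s^{p-c}$ | $s^j-\epsilon s^p$ | $1-\epsilon$ |
| $b=0$, $x<0$ | $s^j+\epsilon s^p$ | $X_1:\ s^{p-c}$ | $s^j+\epsilon s^p+xs^{p-c}$ | $\epsilon$ |

Every contribution is a non-negative multiple of $s^{p-c}$ below $s^{j+1}$. Different pairs therefore do not interact, and they fit in every block.

The bit $\epsilon$ changes only the digit $X_P[bh+p]$. In the third row, this is because digit $p$ of $s^j-xs^{p-c}$ is $s-1$. So the assignments agree on the fresh inputs, while the fresh digits $X_Q[j]$ reveal all the bits. By Lemma 1 there are at most $\sigma$ pairs.

(b) Take $X_b=\sum_j\epsilon_js^j$ over the offending positions, with the other blocks zero. Then $X_Q=X_b$, and Lemma 1 applies in the same way. ∎

**Proof of Lemma 3.** Write $\ell=\ell^Q$, and let $\mathrm{ev}$ denote evaluation at the point of $Q$. Adding a multiple of $\ell$ to $r$ changes only the value that belongs to $Q$.

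Our test polynomials have non-negative coefficients below $s^{2h-3c}$. Their values are below $s^{2h-2c}\le s^{2m_Q}$ in magnitude, and $r(s^h)<s^{2m_P}$. The decoder is therefore correct on them.

(a) Choose a fixed polynomial $g$ such that $g$ and $g+\ell$ have non-negative integer coefficients and positive $\mathrm{ev}$. To do so, start from $g_i=|\ell_i|$ and increase the constant term, or the top coefficient if the point is $\infty$. These coefficients and values are below $s^c$. The numbers $g_e$ and $g_e+\ell_e$ differ in some digit $t<c$.

Let $J'$ be the set of exceptional positions, and take

$$r=\sum_{j\in J'}s^{j-t}(g+\epsilon_j\ell),\qquad\epsilon_j\in\{0,1\}.$$

The windows $[j-t,j-t+c)$ are disjoint, and so are all their translates by multiples of $h$. The value $\mathrm{ev}(r)$ is positive and varies only inside these windows, which contain no fresh position of $Z_Q$. On the other hand, digit $eh+j$ of $r(s^h)$ reveals $\epsilon_j$. Lemma 1 gives $|J'|\le\sigma$, and $J'=\emptyset$ if $P$ is cold.

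(b) Change the sign of $\ell$ if necessary so that $\ell_e<0$. There is an index $f\ne e$ with $\mathrm{ev}(x^f)>0$. For a mixing child, take $f\in\{0,2\}\setminus\{e\}$. For the point $0$ or $\infty$, take $f=0$ or $f=2k-2$ respectively. That coefficient depends on only one child, so it is not full.

We can therefore choose a fixed $g$ with $g_e=0$ such that, for $\epsilon\in\{0,1\}$, the other coefficients of $g+\epsilon\ell$ are non-negative and $v_\epsilon=\mathrm{ev}(g+\epsilon\ell)$ lies in $(0,s^c)$. Take

$$r=s^jx^e+s^p(g+\epsilon\ell).$$

The non-zero digits of each coefficient lie in $[p,j]\subseteq[p,p+h)$. Since $r_e=s^j-\epsilon|\ell_e|s^p$, digit $eh+j$ of $r(s^h)$ is $1-\epsilon$.

Put $v=\mathrm{ev}(x^e)$, so that $\mathrm{ev}(r)=vs^j+s^pv_\epsilon$. If $v\ge0$, this is positive, and $\epsilon$ affects only its digits in $[p,p+c)$. If $v<0$, it is negative, with magnitude

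$$(|v|s^j-s^{p+c})+s^p(s^c-v_\epsilon),$$

and again only those digits are affected. As $P$ is cold, Lemma 1 shows that one of them is fresh. ∎

**Proof of Lemma 4.** Let $m_i$ be the size of $P_i$, and put $m=m_r$. For $i<r$, let $h_i$ and $k_i$ be its block length and parameter. Choose $c\sigma+1$ fresh positions of $X_{P_r}$ that are more than $2c$ apart and at least $3c^2$ from both ends.

Fix blocks $b_i\in B(P_{i+1})$, and move these positions up the path. At a mixing edge, Lemma 2(a) with $p=j-c$ sends all but $\sigma$ of the positions $j$ to fresh positions $b_ih_i+j-c$. At any other edge, Lemma 2(b) sends all but $\sigma$ of them to fresh positions $b_ih_i+j$.

Each step preserves mutual distances and reduces the distance from the ends by at most $2c$. There are at most $c$ steps, so the lemma remains applicable and at least one position survives. This proves (a).

For (b), stop at $P_1$. Each choice of $b_1,\dots,b_{r-1}$ gives a fresh position $o+j-\delta$ of $X_{P_1}$. Here $o=\sum b_ih_i$, $0\le j<m$, and $\delta$ does not depend on the choice.

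Since $k_lh_l\le m_l+c\le h_{l-1}+2c$, we have $(k_l-1)h_l\le h_{l-1}-h_l+2c$. Two choices that first differ at index $i$ therefore give values of $o$ that differ by at least

$$h_i-\sum_{l>i}(k_l-1)h_l\ \ge\ m-2c^2\ \ge\ 3m/4.$$

There are at least $2\sigma+4$ choices. Taking every second value of $o$ gives fresh positions $t_0<\dots<t_{\sigma+1}$ of $X_{P_1}$ with gaps of at least $m/2$.

Suppose that each interval $(t_{i-1}+c,\ t_i-c]$ contained a position $p_i$ that is not fresh in $X_{P_0}$. The $\sigma+1$ pairs $(p_i,t_i)$ would contradict Lemma 2(a) with $b=0$. Hence one of these intervals is entirely fresh, and it has at least $m/2-2c\ge m/4$ positions. ∎

**Proof of Lemma 5.** Walk from $Q$ towards the root. End a piece of the path as soon as it satisfies the hypothesis of Lemma 4(b), and begin the next piece at its top. An incomplete piece may remain at the root. Along every piece,

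$$\sum\log\kappa\le\log(2\sigma+4)+2\log\bar k\le\Lambda.$$

Let $\mu_1,\dots,\mu_t$ be the sizes at the bottoms of the complete pieces. Each complete piece has $\sum\log\kappa\ge\lambda$, so $t=O(\log n/\lambda)$.

Apply Lemma 4(b) and splitting to each complete piece in turn, and then apply Lemma 4(a). We obtain $\prod_i\lfloor\mu_i/(4q)\rfloor$ disjoint segments, each with a fresh input digit. The logarithm of this number is at least $\sum_i\log\mu_i-O(\log n)$.

Every size in a piece is at most the size at the bottom of the piece above it, or at most $n$ in the topmost piece. Hence $E(Q)\le\Lambda(2\log n+\sum_i\log\mu_i)$, and the lemma follows. ∎

The next two proofs use two facts about a large non-terminal $P$ and its child $Q$, with $e=y(k-1)$.

- **(F1)** Position $eh+j$ of $Z_P$ and position $j$ of $Z_Q$ have offsets that differ by at most $4c$. Indeed, the difference is $y\,|(k-1)h+m_Q-m_P|$.
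- **(F2)** A position of $Z_Q$ with offset in $[8c,\ m_Q/(2\bar k)]$ is valid. This follows from $|m_Q-h|\le c$ and from the fact that either $y=2$ or $y\le2-1/\bar k$.

**Proof of Lemma 6.** Let $m,m',m''$ be the three sizes. Let $k,h$ belong to $P$, and $k',h'$ to $P'$. Note that $h',m''\ge m/(4\bar k^2)=25\bar k\eta m$.

Write the fresh position of $Z_P$ as $y(k-1)h+j$. By (F1), $j$ has offset in $[\eta m/4-4c,\ 3\eta m+4c]$ in $Z_{P'}$. By (F2), it is valid.

Let $z$ be any position of $Z_{P''}$ with offset in $[u,2u]$. We find an index $e'$ with $\ell^{P''}_{e'}\ne0$ such that $p=e'h'+z$ satisfies $p\ge0$ and $j-h<p\le j-c$.

If $y<2$, take $e'=y(k'-1)$. By (F1), $p$ has offset in $[0,\eta m/5]$. Hence $c\le j-p\le3\eta m+4c<h$.

If $y=2$, all points are finite, so $\ell^{P''}$ has $2k'-2$ distinct real roots. By Rolle's theorem its derivatives have only simple roots. It therefore has no two consecutive zero coefficients, and we can take $e'\in\{2k'-4,2k'-3\}$. Since $k'\le e'+2\le2k'-1$, we have

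$$p\ge k'h'-2u-2c\ge m'-\eta m/10-3c>m'-\eta m/4+5c\ge j-h,$$

$$p\le(2k'-1)h'\le2m'+2c-h'\le2m'-3\eta m-5c\le j-c.$$

In both cases, Lemma 3(b) gives a fresh position $e'h'+j'$ of $Z_{P'}$ with $z\le j'<z+c$. The position $j'$ is valid by (F2), and $P'$ is cold. Lemma 3(a) then gives a fresh position of $Z_{P''}$ at distance less than $2c$ from $z$.

Let $z$ range, in steps of $4c$, over the offsets in $[u+2c,2u-2c]$. This gives at least $u/(5c)$ distinct fresh digits. ∎

**Proof of Lemma 7.** Choose $c\sigma+1$ of the given positions with mutual distances at least $4c^2$. Move them down the path to $Q$ by Lemma 3(a), always using the full index $e=y(k-1)$.

Each step loses at most $\sigma$ positions. It changes mutual distances by at most $2c$ and, by (F1), changes offsets by at most $5c$. There are at most $c$ steps. Before each step the mutual distances are therefore at least $2c$, and the offsets always remain in $[u/2,3u]$.

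Since $u\le\eta m_Q$, the positions are valid by (F2), and their diameter is at most half the current block length. The lemma thus applies at every step, and at least one position reaches $Q$. ∎

**Proof of Lemma 8.** Put $m=m_Q$. The fresh position $t$ satisfies $3q\le t\le2m-3q$. If the second operand is $s^{t-p}$, then $Z_Q[t]=X_Q[p]$. So $Z_Q[t]$ depends on $X_Q[p]$ whenever both $p$ and $t-p$ lie in $[0,m)$. There are at least $3q-1$ such positions $p$.

Since $Q$ is cold, each of these digits is fresh or held at the start. At most $S\le q$ are held, so at least $q$ are fresh. ∎

## B Proof of Theorem 11

The schedule is a pebbling in the sense of [7], and it uses only the cache. The scans are the usual digit-serial routines (see [3]). We evaluate the CDAG in pieces. The *ports* of a piece are the outside vertices that it reads, and a port is obtained by a recursive request each time it is needed.

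**Lemma 13.** *Let the vertices of a piece have bounded in-degree and be covered by sets $L_1,\dots,L_T$, each of size at most $V$. Let $\Gamma$ be a set of vertices of the piece, called checkpoints. Suppose that each predecessor of a vertex in $L_\tau$ is a port, a checkpoint, or a member of $L_{\tau-1}\cup L_\tau$, where $L_0=\emptyset$. Then any vertex can be computed with $|\Gamma|+2V+O(1)$ words and $O((|\Gamma|+1)TV)$ requests.*

*Proof.* Add the target to $\Gamma$. A *sweep* processes $L_1,\dots,L_T$ in order. Within each set it computes, in topological order, every vertex whose predecessors are available. It retains the current set, the previous set, and all checkpoints computed so far.

Suppose that all checkpoints among the proper ancestors of a vertex are stored when a sweep begins. By induction in topological order, that vertex is computed in every set that contains it. Each sweep therefore obtains the first missing checkpoint, and $|\Gamma|$ sweeps suffice. ∎

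Put $K=S/(C_2c^3)$ for a sufficiently large constant $C_2$. For large $n$ we have $K/\bar k\ge S^{1/5}$.

**Encoders:** Consider the scans for one operand along a path $P_0,\dots,P_r$ with $\kappa(P_1)\cdots\kappa(P_r)\le K$. Let $h_t$ be the block length of $P_t$. The ports are the operand digits of $P_0$. For $1\le l\le i\le r$, let

$$O_{l,i}=\Big\{\sum_{t=l}^{i-1}b_th_t:\ b_t\in B(P_{t+1})\Big\}.$$

This set has at most $K$ elements.

For $0\le j<m_{P_i}$, let $L_{i,j}$ contain position $j+o$ of the scans of $P_l$, for all $l\le i$ and $o\in O_{l,i}$ for which that position exists. Order these sets lexicographically. The checkpoints are all the positions $o-1$, together with the last position of each scan, which includes the sign.

An operand digit read from $L_{i,j}$ is a port or lies in $L_{i,j}$. The state of the preceding position lies in $L_{i,j-1}$ or is a checkpoint. Lemma 13 therefore applies, with $O(c^2K)$ words and $N_{P_0}S^{O(1)}$ requests.

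To compute an operand vertex of a sub-problem $Q$, cut the path from the root to $Q$ greedily into such pieces. Every piece but the last has $\prod\kappa>K/\bar k$, so there are $O(\log n/\log S)$ pieces. For each piece after the first, $\log N$ at its top is at most the preceding piece's contribution to $E(Q)$, divided by $\log(K/\bar k)$. The number of reads is thus at most

$$2^{E(Q)/\log(K/\bar k)+O(\log n)}.\tag{7}$$

**Decoders:** For a Toom step $P_0$, let $\mathcal T$ consist of $P_0$ and those Toom steps $P$ below it for which either the path from $P_0$ to $P$ has probability greater than $1/K$, or $N_P>N_{P_0}/\sqrt K$. This set is connected. Each condition admits at most $K$ sub-problems per level, the second because $2k-1\le k^2$. Hence $|\mathcal T|=O(cK)$.

The piece consists of the decoders of $\mathcal T$. Its ports are the product digits of children outside $\mathcal T$, and the product signs of all children.

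For $0\le\tau<N_{P_0}$, define $L_\tau$ as follows. For each $P\in\mathcal T$ at distance $i$ from $P_0$, it contains the scan positions

$$j\equiv\tau+ai\pmod{N_P}.$$

There are $O(c)$ such positions for each $P$.

A child's digit $j-eh$ is emitted at its position $j-eh+a$. This is congruent to $\tau+a(i+1)$ modulo the child's nominal size $h$, so it lies in $L_\tau$ or is a port. Position $j-1$ lies in $L_{\tau-1}$. For $\tau=0$ it lies in the last set, because $N_P$ divides $N_{P_0}$. Taking the last set as $\Gamma$, Lemma 13 gives $O(c^2K)$ words and $N_{P_0}S^{O(1)}$ requests.

**Composition:** Compute the output digits one at a time. A chain of nested requests passes through decoder pieces with tops $Q_0,Q_1,\dots,Q_t$, where $Q_0$ is the root. It then reaches either a standard leaf $Q$ or the product sign of a sub-problem $Q$. In both cases, $n^{O(1)}$ requests for operand vertices of $Q$ suffice.

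The path from $Q_{i-1}$ to $Q_i$ has probability at most $1/K$, and it reduces the nominal size by a factor of at least $\sqrt K$. Therefore

$$t=O(\log n/\log S),\qquad\sum_{i=1}^t\log N_{Q_i}\le I(Q)/\log K.$$

Multiplying the numbers of requests along the chain, and using (7) and (1), bounds the total number of reads by

$$\max_Q\ 2^{(E(Q)+I(Q))/\log(K/\bar k)+O(\log n)}\ \le\ 2^{\Psi(\mathcal A)/\log(K/\bar k)+O(\log n)}.$$

There are only $O(n)$ writes. At most $O(c)$ pieces are active at once, so the schedule uses $O(c^3K)\le S$ words. Since $\log(K/\bar k)=\log S-3\log\log n-O(1)$, the theorem follows. ∎
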